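# Exact Constrained Decoding in Quasi-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be steered towards a grammar by weighting each token with the probability, under a hidden Markov model (HMM), that the continuation is grammatical. Computing these weights exactly has so far taken cubic time in the sequence length $n$. The CTRL-CFG algorithm reaches $O(nk^2)$ for LL(1) grammars by looking only $k$ tokens ahead. We compute the same weights in $O(n\log^2k+k\log k)$ arithmetic operations, for every fixed deterministic context-free language and HMM. In particular, exact decoding takes $O(n\log^2 n)$ operations. The hidden constant is exponential in the sizes of the grammar and the HMM, so we also give a simpler algorithm that saves almost a factor $k$ over CTRL-CFG and loses nothing in any other parameter. Finally, for every fixed unambiguous grammar and HMM, exact decoding takes $O(n^{2.372})$ operations.

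## 1 Introduction

Programs, queries and tool calls written by a language model have to belong to a formal language $\mathsf L$. Masking the tokens that lead outside $\mathsf L$ ensures this, but ignores how likely a valid completion is. Zhang et al. (2023; 2024) instead draw the next token with probability

$$p(x_t=a)\ \propto\ p_{\mathsf{LLM}}(a\mid x_{0:t})\cdot u_t(a), \tag{1}$$

where the *score* $u_t(a)$ is the probability of a valid completion under an HMM. For regular languages, all scores together take linear time.

For context-free languages, the known exact methods are at least cubic, even in the deterministic case (Marzouk & de la Higuera, 2022; Zhang et al., 2025; Scribner et al., 2026). CTRL-CFG (Anonymous, 2026) therefore gives up exactness. It checks only a window of $k$ tokens and pays order $k^2$ per token on LL(1) grammars.

We show that **the cost per token can be made polylogarithmic in the window length**. The window can then cover the whole sequence. For a fixed grammar and HMM, the bounds compare as follows.

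| Constraint | Scores | Previous | This paper |
|---|---|---|---|
| LL(1) | window $k$ | $O(nk^2)$ | $O(n\log^2k+k\log k)$ |
| Deterministic | window $k$ | not treated | $O(n\log^2k+k\log k)$ |
| LL(1) or deterministic | exact | $O(n^3)$ | $O(n\log^2n)$ |
| Unambiguous | exact | $O(n^3)$ | $O(n^{2.372})$ |

Section 3 expresses a score as one coefficient of a product of power series indexed by the parser stack. Fast convolution then saves one factor $k$. Removing the other requires a different idea, because a single push can change all $k$ coefficients. Section 4 uses the algebraicity of the series to summarize everything that the next $b$ steps can ask in $O(b)$ numbers, whatever the values of $k$ and the stack height.

## 2 Preliminaries

**Notation.** We write $x_{i:j}=x_i\cdots x_{j-1}$ for a sequence over the token set $\Sigma$, and $\mathsf{PL}(\mathsf L)$ for the set of prefixes of words of $\mathsf L$. The coefficient of $X^m$ in a series $f$ is $[X^m]f$. The all-ones vector is $\mathbf 1$, and $\log$ means $\max(1,\log_2)$.

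**Grammars.** We adopt the conventions of Anonymous (2026). A grammar $G=(\mathcal N,\Sigma,\mathcal R,S)$ is in binary normal form: its rules have the shapes $A\to\epsilon$, $A\to a$, $A\to B$ and $A\to BC$, and every nonterminal is reachable and productive. Each word ends with its only end-of-sequence token. Hence $\mathsf L$ is prefix-free, and decoding stops on reaching $\mathsf L$. The language derived from $\beta\in\mathcal N^*$ is $\mathsf L(\beta)$.

The grammar is *LL(1)* if distinct rules $A\to\alpha$ and $A\to\alpha'$ have disjoint first sets, and $\mathsf{first}(\alpha')\cap\mathsf{follow}(A)=\varnothing$ whenever $\alpha$ is nullable. Here first sets include $\epsilon$ for nullable sequences. Such grammars are unambiguous. A language is *deterministic* if a deterministic pushdown automaton accepts it. This covers the languages of all LL and LR grammars (Knuth, 1965; Harrison, 1978).

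**Hidden Markov models.** For an HMM with $h$ states, let $T_a[z,z']=p(a\mid z)\,p(z'\mid z)$. Let $T_y$ be the product of these matrices along a word $y$. The row vector $\pi_t$ is the distribution of the latent state given $x_{0:t}$.

**Definition 1** (Scores). *Given a target language $\mathsf K$ and horizons $m_t$, put*

$$r_t(a)=\sum_{y\in\Sigma^{m_t}:\ x_{0:t}ay\in\mathsf K}T_y\mathbf 1,\qquad u_t(a)=\frac{\pi_tT_a\,r_t(a)}{\pi_tT_a\mathbf 1}, \tag{2}$$

*with $u_t(a)=0$ if the denominator vanishes.*

- Window decoding *has $m_t=k-1$. Its target is $\mathsf{PL}(\mathsf L)$, or $\mathsf{PL}(\mathsf L\Sigma^*)$ if sequences that finish inside the window also count.*
- Exact decoding *has $m_t=n-t-1$. Its target is $\mathsf L$ for exactly $n$ tokens, or $\mathsf L\Sigma^*$ for at most $n$ tokens. In this mode we set $k=n$.*

The window scores are those of CTRL-CFG. Our results hold for both targets in each mode. All algorithms are online: they produce the scores of all tokens at position $t$ before $x_t$ is chosen.

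**Cost model.** As in the earlier work, time counts arithmetic operations on real numbers. We exclude evaluation of the language model and storage of the inputs and outputs. We use the fast Fourier transform to multiply polynomials of degree $b$ in time $O(b\log b)$. Corollary 1 treats bit complexity.

## 3 Marginalization with Power Series

The bound to be improved is the following.

**Theorem 1** (Anonymous 2026, Thm. 5). *For an LL(1) grammar, window decoding of $n$ tokens takes $O(nk^2h^2|\mathcal R|+k^2h^3|\mathcal R|)$ time and $O(nkh|\mathcal N|+kh^2|\mathcal N|)$ space.*

Its stack recurrence has a short form in terms of generating series. Let $W_\beta$ be the sum of $X^{|y|}T_y$ over $y\in\mathsf L(\beta)$. Let $f_\beta$ be the sum of $X^{|y|}T_y\mathbf 1$ over the non-empty $y\in\mathsf{PL}(\mathsf L(\beta))$. Pushing $A$ gives $f_{A\beta}=f_A+W_Af_\beta$, which is multiplication by the matrix

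$$M_A=\begin{pmatrix}W_A&f_A\\0&1\end{pmatrix}. \tag{3}$$

This suggests the following problem.

**Definition 2** (Stack problem). *We are given $s\times s$ matrices $M_A$ for $A\in\Gamma$ and a vector $v$, all over $\mathbb R[[X]]$. We maintain an initially empty stack $\beta=A_1\cdots A_H$, written top first, and a horizon $0\le m<k$. An operation pushes a symbol, pops a symbol, or changes $m$ by one. Initially and after each operation, we must return $[X^m]M_\beta v$, where $M_\beta=M_{A_1}\cdots M_{A_H}$.*

**Definition 3** (Nonsingular system). *A nonsingular system consists of $\nu$ polynomial equations $\Phi(X,Y)=0$ of total degree at most $\delta$, where $\delta\ge2$, and a solution $Y\in\mathbb R[[X]]^\nu$ such that $\partial\Phi/\partial Y$ is invertible at $(0,Y(0))$. It is specified by $\Phi$ and $Y(0)$. A stack problem is* algebraic *if the entries of $v$ and of all $M_A$ are given affine functions of such a $Y$.*

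The next two reductions are proved in Appendix A.

**Lemma 1.** *For an LL(1) grammar, decoding in either mode reduces to $O(n|\mathcal N|)$ operations of an algebraic stack problem, plus $O(h^2|\mathcal N|+h|\mathcal R|)$ time per token. The matrices are those of Equation 3, and the system has $\delta=2$ and $\nu=O(h^2|\mathcal N|)$.*

**Lemma 2.** *For a fixed deterministic language and HMM, decoding in either mode reduces to $O(n)$ operations of a fixed algebraic stack problem with horizons at most $k$, plus $O(n)$ time.*

Lemma 1 and standard fast arithmetic already improve Theorem 1 without any loss (Appendix C.1).

**Theorem 2.** *For an LL(1) grammar, decoding in either mode takes*

$$O\big(nkh^2|\mathcal N|\log k+nh|\mathcal R|+kh^3|\mathcal R|\log^2k\big)$$

*time, within the space bound of Theorem 1.*

## 4 Marginalization with Short Tables

Theorem 2 still rewrites $k$ coefficients at every push. We would like to keep only those near the horizon $m$. This fails directly, since $[X^m]M_Af$ depends on every lower coefficient of $f$.

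However, the entries of all products of $b$ matrices $M_A$ span a space of dimension only $O(b)$. The reason is that they are all functions on one algebraic curve. The next lemma gives explicit coordinates for this space.

**Lemma 3** (One generator). *Given a nonsingular system, put $D=2\delta^\nu$. In time $D^{O(1)}$ one can find positive integers $d\le D$ and $c\le D^{O(1)}$, a nonzero $q\in\mathbb R[X]$ of degree at most $c$, and a series $\theta$ given as a polynomial of degree at most $D+1$ in $(X,Y)$, with the following properties. First, there is an explicit identity*

$$\theta^d=\sum_{i<d}\mu_i(X)\,\theta^i,\qquad \mu_i\in\mathbb R[X],\quad\deg\mu_i\le D(d-i). \tag{4}$$

*Second, define spaces of Laurent series by*

$$V_\rho=\operatorname{span}_{\mathbb R}\{\,q^{-\rho}X^j\theta^i\ :\ j\ge0,\ 0\le i<d,\ j+Di\le c\rho\,\}. \tag{5}$$

*Then $V_1$ contains $1,X,X^{-1},Y_1,\dots,Y_\nu$, with explicit coordinates.*

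Coordinates always refer to the spanning set in Equation 5. We never need them to be unique.

**Definition 4** (Table). *The table of a vector of series $f$, with radius $\rho$ and centre $m$, lists $[X^m](gf)$ for every $g$ in the spanning set of $V_\rho$.*

A table has at most $d(c\rho+1)$ vector entries, whatever its centre. At radius zero it is just $[X^m]f$. Tables with the same radius and centre depend linearly on $f$. From now on, $C_*$ denotes a factor $(sD|\Gamma|)^{O(1)}$.

**Lemma 4** (Table arithmetic).

1. *We have $V_\rho V_{\rho'}\subseteq V_{\rho+\rho'}$. Coordinates of a product take time $C_*(\rho+\rho')\log(\rho+\rho')$.*
2. *Let $P$ be an $s\times s$ matrix with coordinates in $V_\sigma$, and suppose that $\sigma+|m-m'|+\rho'\le\rho$. From the table of $f$ with radius $\rho$ and centre $m$, one can compute the table of $Pf$ with radius $\rho'$ and centre $m'$ in time $C_*\rho\log\rho$.*
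3. *In time $C_*(m+\rho)\log(m+\rho)$ one can expand a power series in $V_\rho$ to order $m$. In the same time one can compute the table of $f$ with radius $\rho$ and centre $m$ from $f\bmod X^{m+c\rho+1}$.*

Both lemmas are proved in Appendix B. The essential point is that the cost in part 2 does not depend on $m$.

### 4.1 Quasi-Linear Constrained Generation

Let $\kappa$ be the least power of two with $\kappa\ge k$. We keep one level for each $b\in\{1,2,4,\dots,\kappa\}$ and refresh it every $b$ operations. Number the stack positions from the bottom. Put $F(\eta)=M_\gamma v$, where $\gamma$ consists of the bottom $\eta$ symbols.

**Segments.** A $b$-segment consists of the positions $ib+1,\dots,(i+1)b$ for some $i\ge0$. It is *complete* if all these positions are occupied. Level $b$ stores the matrix product of each complete $b$-segment, with coordinates in $V_b$.

**Anchors.** When level $b$ is refreshed at height $H$, it chooses the anchor

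$$\eta_b=b\cdot\max(0,\lfloor H/b\rfloor-1).$$

The next $b$ operations cannot disturb the bottom $\eta_b$ symbols. The level stores a table of $F(\eta_b)$ with radius $4b$, which it obtains from the table of level $2b$.

**Checkpoints.** The top level obtains its table from stored series. For each multiple $\eta\le H$ of $\kappa$, it keeps $F(\eta)\bmod X^{(4c+1)\kappa}$.

**Algorithm 1** (Refresh after $\tau\ge0$ operations, at height $H$ and horizon $m$).

1. For each level $b$ dividing $\tau$, in increasing order, recompute the complete $b$-segments that received a push during the last $b$ operations.
2. If $\kappa$ divides $\tau$, recompute the checkpoints at the ends of those $\kappa$-segments, lowest first. At $\tau=0$, store $F(0)=v$.
3. For each level $b$ dividing $\tau$, in decreasing order, reset $\eta_b$ and compute the table of $F(\eta_b)$ with radius $4b$ and centre $m$. Use a checkpoint if $b=\kappa$, and the table of level $2b$ otherwise.
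4. Apply the matrix of the top symbol, if there is one, to the table of level 1. Return $[X^m]F(H)$.

**Complexity.** A refresh of level $b$ costs $C_*b\log b$. Each level therefore contributes at most $C_*\log k$ per operation, and there are $O(\log k)$ levels. Appendix C.2 proves the resulting bounds.

**Theorem 3.** *Any $U$ operations of an algebraic stack problem can be performed online in $C_*(U\log^2k+k\log k)$ time and $C_*(U\log k+k)$ space.*

**Theorem 4** (Main result). *For every fixed deterministic language and HMM, window decoding takes $O(n\log^2k+k\log k)$ time and $O(n\log k+k)$ space. Exact decoding takes $O(n\log^2n)$ time and $O(n\log n)$ space.*

*When an LL(1) grammar and an HMM are part of the input, the time in either mode is*

$$2^{O(h^2|\mathcal N|)}\,(n\log^2k+k\log k)+O(nh|\mathcal R|),$$

*including all precomputation.*

Exact decoding is thus within a factor $O(\log^2n)$ of the time needed to write the sequence. It remains subcubic when we charge for precision (Appendix C.3).

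**Corollary 1.** *For a fixed deterministic language and an HMM with fixed rational parameters, all scores of exact decoding can be computed online, as exact fractions, in $n^2(\log n)^{O(1)}$ bit operations.*

### 4.2 Unambiguous Grammars

An unambiguous grammar need not have a single parser stack, and the series at position $t$ can depend on those at all earlier positions. Since tables are linear, these dependencies can be processed in batches by matrix multiplication. Short tables answer the queries that arrive before a batch is complete. Appendix C.4 gives the details.

**Theorem 5.** *Let $\omega>2$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. For every fixed unambiguous grammar and HMM, exact decoding takes $O(n^\omega)$ time.*

For instance, one may take $\omega=2.372$ (Alman et al., 2025).

## 5 Related Work

**Decoding with HMMs.** The surrogate approach is due to Zhang et al. (2023; 2024). Marzouk & de la Higuera (2022) compute a single marginal for an unambiguous grammar in quadratic time, and Zhang et al. (2025) give a cubic circuit construction. Scribner et al. (2026) handle deterministic pushdown automata with a cubic precomputation and quadratic time per stack symbol.

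The closest work is CTRL-CFG (Anonymous, 2026), which builds on the prefix grammars of Pasti et al. (2026). The window scores and the recurrence behind Equation 3 come from CTRL-CFG. The equations behind Lemma 2 are the classical ones, also used by Scribner et al. Our contribution is the online evaluation of these recurrences, chiefly Theorems 3 to 5.

**Random generation.** Words of a fixed grammar can be sampled quickly from fixed weights (Flajolet et al., 1994; Bodini & Durand, 2026). Those samplers do not provide the left-to-right probabilities that Equation 1 needs. Ryabko (2006) speeds up enumerative coding with product trees, starting from such probabilities.

**Algebraic algorithms.** Algebraicity of grammar series goes back to Chomsky & Schützenberger (1963). Lemma 3 is a version of the classical primitive-element parametrization (see Giusti et al., 2001), proved here with the bounds we need. Lemma 4(2) is a transposed multiplication (Shoup, 1994). Passing shrinking tables down a product tree resembles the transposed algorithms of Bostan et al. (2003). Refreshing on a dyadic schedule comes from online multiplication (Fischer & Stockmeyer, 1974; van der Hoeven, 2002). Theorem 5 also uses the left-corner closure of Jelinek & Lafferty (1991) and quadratic parsing of unambiguous grammars (Earley, 1970). Matrix multiplication was first applied to parsing by Valiant (1975).

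## 6 Limitations

Theorems 4 and 5 are asymptotic results. Their constants are prohibitive for HMMs with thousands of states, where Theorem 2 is the relevant bound. We do not prove that an exponential constant is necessary.

The costs per token are amortized. Our algorithms use subtraction, so they may need more precision than CTRL-CFG, and Corollary 1 accounts for this only in the setting stated there. We report no experiments. As in the earlier work, the scores are exact for the HMM, which only approximates the language model.

## 7 Conclusion

For a fixed deterministic language and HMM, unlimited look-ahead costs only $O(\log^2n)$ operations per token. Exact decoding is also subcubic for every fixed unambiguous grammar and HMM. A natural next step is to identify grammars and HMMs whose series have small algebraic degree, since this degree governs the size of the tables.

## A Parser Reductions

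### A.1 Proof of Lemma 1

Erase the nonterminals that derive only $\epsilon$. The language and the remaining first and follow sets do not change. So $G$ stays LL(1) and in binary normal form, and every nonterminal now derives a non-empty word.

**Runs.** View a leftmost derivation as acting on a stack. Applying a rule $A\to a$ is an *emitting* step, and applying any other rule is a *silent* step. A *run* is a sequence of steps whose last step is emitting.

Let $\beta$ be a factor of a stack reachable from $S$. This includes every single nonterminal. We claim that two runs from $\beta$ that emit the same word are equal. Otherwise, at their first difference they apply distinct rules $A\to\alpha$ and $A\to\alpha'$, and then emit the same next token $a$. There are three cases:

- $a$ lies in both first sets;
- both right-hand sides are nullable;
- one is nullable, and $a$ lies in $\mathsf{follow}(A)$ and in the first set of the other.

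The LL(1) condition excludes each case, which proves the claim.

By productivity, the words emitted by runs from $\beta$ are exactly the non-empty prefixes of $\mathsf L(\beta)$. A run from $A\gamma$ is either a run from $A$, or a complete derivation from $A$ followed by a run from $\gamma$. Hence $f_{A\gamma}=f_A+W_Af_\gamma$. Unambiguity gives $W_{A\gamma}=W_AW_\gamma$. It follows that $M_\gamma$ has upper blocks $W_\gamma$ and $f_\gamma$.

**All next tokens.** The sequences of silent steps from $\beta$ form a tree. Suppose two nodes had the same top symbol $A$. Appending to both the same one-token run from $A$ would contradict the claim. The empty stack occurs at most once, by unambiguity. So the tree has at most $|\mathcal N|+1$ nodes, and a depth-first traversal takes $O(|\mathcal N|)$ pushes and pops and inspects each rule at most once.

Take $\beta$ to be the stack just after $x_{0:t}$ has been emitted. If $x_{0:t}a\notin\mathsf{PL}(\mathsf L)$, the score of $a$ is zero. Otherwise exactly one node $A\gamma$ has a rule $A\to a$, and the completions of $x_{0:t}a$ form the prefix-free language $\mathsf L(\gamma)$.

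Put $g=X/(1-X)$. Since $\sum_aT_a\mathbf 1=\mathbf 1$, the vector $r_t(a)$ consists of the first $h$ entries of $[X^{m_t}]M_\gamma v$, with $v$ chosen as follows.

| $\mathsf K$ | $\mathsf L$ | $\mathsf L\Sigma^*$ | $\mathsf{PL}(\mathsf L)$ | $\mathsf{PL}(\mathsf L\Sigma^*)$ |
|---|---|---|---|---|
| $v$ | $(\mathbf 1,0)$ | $((1+g)\mathbf 1,0)$ | $(\mathbf 0,1)$ | $(g\mathbf 1,1)$ |

The only exception is window decoding with $m_t=0$, where $r_t(a)=\mathbf 1$.

All tokens at one node share $r_t(a)$. We multiply it by the transition matrix once, in time $O(h^2)$. Equation 2 then costs $O(h)$ per token. Advancing through the chosen token takes $O(|\mathcal N|)$ stack operations, and updating $\pi_t$ takes time $O(h^2)$.

**The system.** Splitting on the first rule gives

$$\begin{aligned}
W_A&=\sum_{A\to\epsilon}I+\sum_{A\to a}XT_a+\sum_{A\to B}W_B+\sum_{A\to BC}W_BW_C,\\
f_A&=\sum_{A\to a}XT_a\mathbf 1+\sum_{A\to B}f_B+\sum_{A\to BC}(f_B+W_Bf_C).
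\end{aligned} \tag{6}$$

Together with $g=X+Xg$, these are $(h^2+h)|\mathcal N|+1$ equations of degree at most two.

Call $B$ a *left corner* of $A$ if one or more silent steps lead from the stack $A$ to a stack with top $B$. This relation is acyclic, because the tree above never repeats a top symbol. At $X=0$ we have $f_A=0$ and $g=0$, and $W_A$ is $I$ if $A$ is nullable and $0$ otherwise. At this point, the right-hand sides for $A$ therefore have nonzero derivatives only with respect to unknowns of left corners of $A$. The derivative of $X+Xg$ with respect to $g$ also vanishes. So the Jacobian of the right-hand sides is nilpotent, and the system is nonsingular. □

### A.2 Proof of Lemma 2

Deterministic languages are closed under right concatenation with, and right quotient by, a regular language (Ginsburg & Greibach, 1966). Hence all four targets $\mathsf K$ are deterministic. For a fresh symbol $\dashv$, some deterministic pushdown automaton accepts $\mathsf K{\dashv}$ by empty stack (Harrison, 1978).

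We first arrange that every $\epsilon$-move is a pop. For each state $p$ and stack symbol $Z$, follow the $\epsilon$-moves from the configuration $(p,Z)$.

- If they empty the stack, replace them by one popping move.
- If they stop at $(p',Z'\gamma)$, give $(p,Z)$ the reading moves of $(p',Z')$, with $\gamma$ appended.
- If they never stop, give $(p,Z)$ no move.

This preserves the language and determinism.

Put $T_\dashv=I$. Let block $(p,p')$ of $M_Z$ be the sum of $X^{|y|}T_y$ over the words $y$ that take $(p,Z)$ to $(p',\epsilon)$. A computation that empties a stack splits uniquely at the moments when its successive symbols are first exposed. By determinism, the blocks of $M_\beta$ therefore have the same meaning for a whole stack $\beta$.

If $(p,Z)$ has an $\epsilon$-move, block row $p$ of $M_Z$ is constant. Otherwise it is the sum, over the moves $(p,Z)\xrightarrow{a}(p',\gamma)$, of $XT_a$ times block row $p'$ of $M_\gamma$. These equations have the form $Y=Y(0)+X\Psi(Y)$, so they are nonsingular.

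Let $v=\mathbf 1$. If $(p,\beta)$ is the configuration just after reading $x_{0:t}a$, then $r_t(a)$ is block $p$ of $[X^{m_t+1}]M_\beta v$. If $a$ cannot be read, then $r_t(a)=0$. For each candidate token we perform its reading move, record the answer, and undo the move. For the chosen token we perform the reading move and the subsequent $\epsilon$-moves. Those only pop symbols pushed earlier, so the total is $O(n)$ operations. □

## B Algebraic Tools

The Newton step $Y\leftarrow Y-(\partial\Phi/\partial Y)^{-1}\Phi$ doubles the number of correct coefficients of the solution of a nonsingular system. Thus $Y\bmod X^b$ can be computed in time $D^{O(1)}b\log b$.

### B.1 Proof of Lemma 3

**A zero test.** Let $\Psi$ be a polynomial of total degree at most $e$. We claim that

$$\Psi(X,Y(X))\ne0\quad\Longrightarrow\quad\operatorname{ord}_X\Psi(X,Y(X))\le eD/2. \tag{7}$$

Assume that the order is positive. The formal implicit function theorem gives $\mathbb C[[X,Y-Y(0)]]/(\Phi)\cong\mathbb C[[X]]$. So $(0,Y(0))$ is an isolated zero of $(\Phi,\Psi)$ whose multiplicity equals this order. By Bézout's theorem, an isolated zero of $\nu+1$ polynomials in $\nu+1$ variables has multiplicity at most the product of their degrees (Fulton, 1998, §12.3). This product is at most $e\delta^\nu=eD/2$.

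**Linear forms.** Let $w$ be a real linear combination of the $Y_i$. A polynomial of total degree at most $D$ in $(X,w)$ has $(D+1)(D+2)/2>D^2/2+1$ coefficients. Hence some nonzero such polynomial vanishes modulo $X^{D^2/2+1}$. By Equation 7 it vanishes as a series.

So $w$ is algebraic over $\mathbb R(X)$, and its irreducible polynomial $\sum_{i\le d_w}Q_i(X)T^i$ has total degree at most $D$. Put $\bar w=Q_{d_w}w$. Then

$$\bar w^{\,d_w}=-\sum_{i<d_w}Q_i\,Q_{d_w}^{\,d_w-1-i}\,\bar w^{\,i}.$$

This identity has the form of Equation 4, and shows that $\bar w$ is integral over $\mathbb R[X]$. Extend the degree valuation of $\mathbb R(X)$ to an algebraic closure. Every conjugate of $\bar w$ has degree at most $D$, since otherwise the left side would have larger degree than every term on the right.

**A generator.** Let $d$ be the degree of $\mathbb R(X)(Y)$ over $\mathbb R(X)$, and put $w_\lambda=\sum_i\lambda^iY_i$. Two distinct embeddings of this field agree on $w_\lambda$ for at most $\nu$ values of $\lambda$. So $w_\lambda$ generates the field for some integer $0\le\lambda\le\nu d^2$. In particular, $d\le D$. Take $\theta=\bar w_\lambda$.

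Write $\bar Y_r=\sum_{i<d}\gamma_{ri}\theta^i$ with $\gamma_{ri}\in\mathbb R(X)$, and apply the $d$ embeddings. Cramer's rule gives $\gamma_{ri}=\Delta_{ri}/\Delta$, where $\Delta\ne0$ is the Vandermonde determinant of the conjugates of $\theta$. The discriminant $\Delta^2$ and the products $\Delta\Delta_{ri}=\Delta^2\gamma_{ri}$ lie in $\mathbb R(X)$ and are integral over $\mathbb R[X]$. They are therefore polynomials. The entries of the determinants have degree at most $dD$, so these polynomials have degree at most $2D^3$. We obtain identities

$$q_rY_r=\sum_{i<d}p_{ri}\,\theta^i,\qquad q_r\ne0, \tag{8}$$

with $q_r,p_{ri}\in\mathbb R[X]$ of degree at most $3D^3$.

Set $q=X\prod_rq_r$ and $c=3\nu D^3+D^2+2$. Each of $q$, $qX$, $q/X$ and $qY_r$ is then an explicit combination of monomials $X^j\theta^i$ with $i<d$ and $j+Di\le c$. This proves the assertion about $V_1$.

**Computation.** Try each integer $0\le\lambda\le\nu D^2$. Find a nonzero polynomial of least total degree that annihilates $w_\lambda$. It is the irreducible one, and it determines $\theta$, $d$ and Equation 4. Then search for the identities of Equation 8 within the stated degree bounds. By Equation 7, each search is a linear system of size $D^{O(1)}$ in truncated series. Stop at the first $\lambda$ for which all searches succeed. The argument above shows that there is one. □

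### B.2 Proof of Lemma 4

**Part 1.** Give $X$ weight 1 and $\theta$ weight $D$. Weights add under multiplication, and reduction by Equation 4 does not increase them. The product and its reduction take $O(d^2)$ multiplications of polynomials of degree at most $c(\rho+\rho')$.

**Part 2.** For every $g$ we have $[X^{m'}](gPf)=[X^m](gX^{m-m'}Pf)$. Since $1,X,X^{-1}\in V_1$, part 1 and repeated squaring give coordinates for $X^{m-m'}P$ in $V_{\rho-\rho'}$ within the stated time.

Let $P_0$ be an entry of this matrix, and let $f_0$ be the component of $f$ that it multiplies. For each $i<d$, reduction gives

$$\theta^iq^{\rho-\rho'}P_0=\sum_{l<d}\sum_e p_{ile}X^e\theta^l,\qquad e+Dl\le c(\rho-\rho')+Di.$$

Whenever $j+Di\le c\rho'$, it follows that

$$[X^m]\big(q^{-\rho'}X^j\theta^iP_0f_0\big)=\sum_{l<d}\sum_ep_{ile}\,[X^m]\big(q^{-\rho}X^{j+e}\theta^lf_0\big).$$

Here $j+e+Dl\le c\rho$, so every coefficient on the right is in the given table. For fixed $i$ and $l$, the inner sums for all $j$ form one correlation of length $O(c\rho)$. In total we need $s^2d^2$ polynomial products of this length.

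**Part 3.** Write $q=X^eq_0$, where $q_0(0)\ne0$ and $e\le c$. Compute $\theta$ and $q_0^{-\rho}$ modulo $X^{m+c\rho+1}$ by Newton iteration and repeated squaring. Substitution into the coordinates gives the expansion. The table entries are the coefficients $[X^{m-j+e\rho}](q_0^{-\rho}\theta^if)$, which take $O(sd)$ series products. □

## C Proofs

### C.1 Proof of Theorem 2

We compute the series of Equation 6 modulo $X^k$, one coefficient at a time. Terms involving a constant coefficient are added in left-corner order.

For the remaining terms of each product we use the usual tiling of online multiplication. The pairs of positive indices are partitioned into the squares $[b,2b)\times[ib,(i+1)b)$, with $b$ a power of two and $i\ge1$, together with their mirror images for $i\ge2$. Such a square uses coefficients below $(i+1)b$ and contributes only from index $(i+1)b$ onwards. We multiply its two blocks as soon as they are known, and add the result directly into the array of the left-hand side.

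For each rule and each $b$, there are $O(k/b)$ relevant squares, each costing $O(h^3b\log b)$. The precomputation thus takes $O(kh^3|\mathcal R|\log^2k)$ time and $O(kh^2|\mathcal N|)$ space.

During decoding, store $M_\gamma v\bmod X^k$ for every suffix $\gamma$ of the stack. A push costs $O(h^2k\log k)$ time and $O(hk)$ space. Pops and answers are lookups. Lemma 1 now gives the theorem. □

### C.2 Proof of Theorems 3 and 4

We show by induction on $\tau$ that each level is correct just after its refresh, and that the refresh costs $C_*b\log b$.

**Segments.** A complete segment that received no push since the previous refresh is unchanged. The pushes among $b$ consecutive operations fall within an interval of at most $b$ positions. So at most two $b$-segments need recomputing. For $b=1$, the product is a given matrix $M_A$. For $b>1$, it is the product of two halves that are already up to date. Lemma 4(1) bounds the cost.

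**Checkpoints.** Suppose that $\eta\le H$ and that some position at most $\eta$ received a push since the previous refresh. Then position $\eta$ received one too, because it is occupied now. So step 2 recomputes every checkpoint that may have changed.

Each such $F(\eta)$ is a segment product times $F(\eta-\kappa)$. By Lemma 4(3) it takes time $C_*\kappa\log\kappa$. Since $m<\kappa$, the precision $(4c+1)\kappa$ suffices for Lemma 4(3) to produce the table of radius $4\kappa$.

**Tables.** Let $b<\kappa$. The table of level $2b$ was computed at time $\tau$ or $\tau-b$. Let $H'$, $m'$ and $\eta'$ be the height, horizon and anchor at that time. Then $|H-H'|\le b$ and $|m-m'|\le b$. By the definition of the anchor,

$$\eta'>H'-4b,\qquad\text{and}\qquad \eta'=0\ \text{ or }\ \eta'\le H'-2b.$$

The height has not fallen below $H'-b$ since then, so $F(\eta')$ is unchanged. Moreover, $\eta'$ is a multiple of $b$ that is either zero or at most $H-b$. Therefore

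$$\eta'\le\eta_b\le\max(0,H-b)\le H'<\eta'+4b.$$

It follows that $F(\eta_b)=PF(\eta')$, where $P$ is the product of at most three complete $b$-segments. So $P$ has coordinates in $V_{3b}$. The available table has radius $8b$, and $3b+|m-m'|+4b\le8b$. Lemma 4(2) yields the required table in time $C_*b\log b$.

Finally, $\eta_1=\max(0,H-1)$. One more application of Lemma 4(2) therefore gives the answer in step 4.

**Totals.** Level $b$ is refreshed at most $1+U/b$ times. The total time is

$$\sum_b(1+U/b)\,C_*b\log b\ \le\ C_*(U\log^2k+k\log k).$$

The height never exceeds $U$. Segments take $C_*U$ space per level, checkpoints take $C_*(U+\kappa)$, and tables take $C_*\kappa$ in total. This proves Theorem 3.

For a fixed deterministic language and HMM, Lemma 2 gives $U=O(n)$ and $C_*=O(1)$. For an LL(1) grammar, Lemma 1 gives $U=O(n|\mathcal N|)$ and $C_*=2^{O(h^2|\mathcal N|)}$. Writing down Equation 6 takes $O(h|\mathcal R|)+C_*$ time, if we add the emission vectors of each nonterminal before multiplying by the transition matrix. This proves Theorem 4. □

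### C.3 Proof of Corollary 1

With rational input, the construction of Lemma 3 produces rational data. Consider the finitely many series $Y_i$, $\theta$ and $q_0^{\pm1}$, together with the entries of $v$, of the $M_A$, and of the inverse Jacobian at $Y$. They are algebraic over $\mathbb Q(X)$. Such series converge near zero, and Eisenstein's theorem bounds their denominators geometrically. So there is an integer $E\ge2$ such that the $\ell$-th coefficient of each is a multiple of $E^{-\ell-1}$ and has absolute value at most $E^{\ell+1}$.

In exact decoding, both $\kappa$ and the height are $O(n)$. A coefficient of order $O(n)$ in a product of $O(n)$ of these series or matrices is a sum of $2^{O(n)}$ products of coefficients. It is therefore a multiple of $E^{-O(n)}$ of absolute value $2^{O(n)}$. This covers the tables, the checkpoints and the truncated series used in Newton iteration.

Coordinates in $V_\rho$ arise from products of $O(\rho)$ matrices from a fixed finite list over $\mathbb Q[X]$, which represent multiplication modulo Equation 4. They obey the same bounds once $E$ is enlarged. So does the unnormalized vector $\pi_0T_{x_{0:t}}$, which may replace $\pi_t$ in Equation 2.

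Every array can thus be stored as $O(n)$-bit integers over a common power of $E$. By Kronecker substitution, a polynomial product of length $b=O(n)$ becomes one product of $O(nb)$-bit integers. This takes $nb(\log n)^{O(1)}$ bit operations. Summing over the refreshes as in Appendix C.2 proves the claim. □

### C.4 Proof of Theorem 5

Convert the grammar to Chomsky normal form without useless symbols, which preserves unambiguity. The series $W_A$ satisfy the first line of Equation 6, and $W_A(0)=0$. Put $v=\mathbf 1$ for the target $\mathsf L$, and $v=\mathbf 1/(1-X)$ for the target $\mathsf L\Sigma^*$.

**A recurrence.** Let $Z_{t,A}$ be the sum of $W_\gamma v$ over all leftmost derivations $S\overset{*}{\Rightarrow}x_{0:t}A\gamma$. The sum is well defined, because $W_\gamma$ has order at least $|\gamma|$. By unambiguity and prefix-freeness,

$$r_t(a)=[X^{n-t-1}]\sum_{A\to a}Z_{t,A}. \tag{9}$$

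Collect the $Z_{t,A}$ into a vector $Z_t$. The displayed occurrence of $A$ arises in one of three ways:

- it is the root;
- it is the left child in a rule $A'\to AC$ applied at position $t$;
- it is the right child in a rule $A'\to BA$ applied at a position $i<t$, where $B\overset{*}{\Rightarrow}x_{i:t}$.

Let block $(A,A')$ of $\Lambda$ be $\sum_{A'\to AC}W_C$. Let block $(A,A')$ of the real matrix $E_{t,i}$ be $I$ times the number of rules $A'\to BA$ with $B\overset{*}{\Rightarrow}x_{i:t}$. With $M=(I-\Lambda)^{-1}$, the three cases give

$$Z_t=M\sum_{i<t}E_{t,i}Z_i\qquad(t\ge1). \tag{10}$$

The vector $Z_0$ is $M$ times the vector with $v$ in block $S$ and zeros elsewhere.

Adjoin $M=I+\Lambda M$ to the equations for the $W_A$. At $X=0$ the Jacobian is block triangular with identity blocks on the diagonal. So Lemmas 3 and 4 apply, and $M$ has entries in $V_1$.

**Computing $E_{t,i}$.** For each position $t$, list the pairs $(A,i)$ with $A\overset{*}{\Rightarrow}x_{i:t}$. Start with $(A,t-1)$ for each rule $A\to x_{t-1}$. For each new pair $(C,j)$, each rule $A\to BC$ and each $(B,i)$ listed at position $j$, insert $(A,i)$. By unambiguity no pair is inserted twice. With the lists grouped by nonterminal, all $E_{t,i}$ take $O(t)$ time once $x_{0:t}$ is known.

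**Solving a batch.** Let $J$ be an interval of $b$ positive indices whose matrices $E_{t,i}$ are known, with $b$ a power of two. Suppose that for each $t\in J$ we have the table of $\sum_{i<\min J}E_{t,i}Z_i$, with radius $\rho\ge b$ and a common centre. We compute the tables of $Z_t$ for $t\in J$, with radius $\rho-b$ and the same centre.

If $b=1$, apply $M$ by Lemma 4(2). Otherwise proceed as follows.

1. Solve the left half $J_1$, obtaining tables of radius $\rho-b/2$.
2. Shrink the input tables of the right half to this radius.
3. Add to them the tables of $\sum_{i\in J_1}E_{t,i}Z_i$.
4. Solve the right half, and shrink the results for $J_1$ to radius $\rho-b$.

Shrinking is Lemma 4(2) with $P=I$. By linearity, step 3 multiplies an $O(b)\times O(b)$ real matrix by an $O(b)\times O(\rho)$ real matrix. The work outside the two recursive calls is therefore $O(\rho b^{\omega-1}+\rho b\log\rho)$. Since $\omega>2$, the batch takes $O(\rho b^{\omega-1}+\rho b\log^2\rho)$ time.

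**Online evaluation.** Keep a level for each power of two $b\le\kappa$, where $\kappa$ is the least power of two with $\kappa\ge n$. Whenever $b$ divides $t$, level $b$ computes the tables of $Z_0,\dots,Z_t$ with radius $2b$ and centre $n-t-1$.

At $t=0$, use Lemma 4(3). At $0<t<n$, process the levels dividing $t$ in decreasing order. If $2b$ divides $t$, shrink the tables of level $2b$. Otherwise level $2b$ holds tables of $Z_0,\dots,Z_{t-b}$ with radius $4b$ and centre $n-t-1+b$. One product of an $O(b)\times O(n)$ matrix with an $O(n)\times O(b)$ matrix gives the input for the batch $J=\{t-b+1,\dots,t\}$. Solving the batch gives tables of radius $3b$. Lemma 4(2) then moves the centres of all tables by $b$ and leaves radius $2b$.

Level 1 supplies the coefficients in Equation 9 at every position. A refresh of level $b$ costs $O(nb^{\omega-1}+nb\log^2n)$, and there are $O(n/b)$ refreshes. The total time is

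$$\sum_bO\big(n^2b^{\omega-2}+n^2\log^2n\big)=O(n^\omega).\qquad\square$$
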